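\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\lp}[2]{\left\|#1\right\|_{#2}}
\newcommand{\dlev}{d_{\mathrm{Lev}}}
\newcommand{\lipslev}{\texttt{LipsLev}}
\newcommand{\why}[1]{\text{[#1]}\quad}

\title{Corrected Lipschitz Certificates Under\\Bounded Levenshtein Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Lipschitz bound in the Levenshtein distance turns one evaluation of a text classifier into a robustness certificate. The main theorem of Abad Rocamora, Chrysos and Cevher (2025) asserts that a product of layer norms is such a bound for convolutional classifiers. We set out to simplify its proof, but the theorem is false as stated: one filter and a nine-letter sentence violate it in every $\ell_p$ norm. We prove a corrected theorem for the same models by a short count of sliding windows. The original constant is valid for substitutions, while insertions and deletions need one more term. With $l$ layers of kernel size $q$, multiplying the constant by $1+(q-1)\sqrt{l}/2$ is enough, and this order of growth is necessary. With one layer, the best factor valid for all $p$ is exactly $(q+3)/4$.
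\end{abstract}

\section{Introduction}

Character-level attacks on text classifiers substitute, insert and delete letters. Insertions and deletions are the harder operations to certify against, since they move the rest of the input. \citet{abad2025} address them with \lipslev{}, a deterministic method that needs a single forward pass. It rests on their Theorem 4.3, which bounds the Lipschitz constant of the margin of a convolutional classifier by a product $G$ of layer norms.

Their argument follows the ERP distance \citep{chen2004} through the network. It rewrites this distance as a minimum over zero paddings, and then treats embeddings, convolutions, activations and pooling in four lemmas. The lemma on convolutions is incorrect, and \textbf{the theorem itself is false}. Therefore, we do not give a simpler proof of the published statement, as it has no proof. Our counterexamples can be checked by hand, and one of them produces a false certificate.

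In this work, we prove the inequality with a corrected constant $G+H$, for every depth, kernel size, norm and pair of sentences covered by the original claim. The proof needs no distance between hidden sequences and has two steps. First, the margin is a sum of one function over all windows of the sentence, and slot $t$ of a window can change this function by at most a weight $\alpha_t$, where $\sum_t\alpha_t=G$. Second, after a deletion, we set aside the window that held the deleted letter in slot $m$ and pair the others in order. Slot $t$ then disagrees in at most $|t-m|$ pairs, which gives $H=\min_m\sum_t|t-m|\alpha_t$.

An optional third step halves $H$ when there is one layer or $p\in\{1,\infty\}$. For $p=1$, the resulting constant is attained for every choice of the norms of the weights. Table~\ref{tab:summary} summarises the results.

\textbf{Notation:} Vectors and matrices are bold, and vectors are columns. We fix $p\in[1,\infty]$ and its conjugate $r$, with $1/p+1/r=1$. For a matrix, $\lp{\cdot}{p}$ is the induced norm. Absolute values, inequalities and the ReLU $\sigma(x)=\max\{x,0\}$ act entrywise.

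\begin{table}[t]
\centering
\caption{\textbf{The factor missing from the published bound:} Worst-case factor by which $G$ has to be multiplied, for $l$ layers of kernel size $q$. \citet{abad2025} claim the factor $1$ in every row.}
\label{tab:summary}
\smallskip
\begin{tabular}{llcc}
\toprule
Edits & Models & Necessary & Sufficient\\
\midrule
Substitutions & any $l$, any $p$ & $1$ & $1$\\
All & $l=1$, $p=1$ & $(q+3)/4$ & $(q+3)/4$\\
All & $l=1$, any $p$ & $\max\{1,(q-1)/4\}$ & $(q+3)/4$\\
All & any $l$, any $p$ & $\max\{1,(q-1)\sqrt{l}/7\}$ & $1+(q-1)\sqrt{l}/2$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

\textbf{Lipschitz verification:} Bounding a network by the product of its layer norms goes back at least to \citet{szegedy2014}, and \citet{tsuzuku2018} certify predictions by comparing margins with such bounds. \citet{combettes2020} improve on the product through the identity $\sigma(x)=(x+|x|)/2$, and \citet{pintore2024} extend their bound to all induced norms. We borrow this identity to halve $H$. For deep models, we combine it with the midpoint and radius form of interval propagation \citep{gowal2018}. Our local bound uses the extension formula of \citet{mcshane1934}.

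\textbf{Verification under edit distance:} The closest work is \citet{abad2025}, from which we take the problem, the model, the constant $G$ and its local variant. Their method appears in recent surveys \citep{luo2026,brau2026}, and we know of no earlier counterexample, correction or alternative proof. \citet{huang2023} obtain probabilistic certificates through random deletions, and these are not affected by our findings.

\textbf{Windows and edits:} An edit disturbs only the windows that meet it. This is the classical observation behind $q$-gram bounds on the edit distance \citep{ukkonen1992}. Lemma~\ref{lem:edit} is a weighted refinement of that argument, in which disturbed windows are paired and charged only for the slots where they differ.

\section{Preliminaries}

A sentence is a finite word over a finite alphabet $\Gamma$, or equivalently a sequence of one-hot vectors. The Levenshtein distance $\dlev(P,Q)$ is the least number of substitutions, insertions and deletions of single letters that turn $P$ into $Q$. We place a sentence $S$ on an interval of $\mathbb Z$ and fill all other positions with a blank $\sqcup\notin\Gamma$. We write $S_i$ for the symbol at position $i$, and $\bar\Gamma=\Gamma\cup\{\sqcup\}$.

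Each letter $c$ has an embedding $\bm e_c$, and we set $\bm e_\sqcup=\bm 0$. Layer $j\in\{1,\dots,l\}$ has $q$ matrices $\bm K^{(j)}_0,\dots,\bm K^{(j)}_{q-1}$, called its taps. The score of class $y$ is given by:
\begin{equation}
\bm h^{(0)}_i=\bm e_{S_i},\qquad
\bm h^{(j)}_i=\sigma\Big(\sum_{t=0}^{q-1}\bm K^{(j)}_t\bm h^{(j-1)}_{i+t}\Big),\qquad
f(S)_y=\sum_{i\in\mathbb Z}\bm w_y^\top\bm h^{(l)}_i .
\label{eq:model}
\end{equation}
If $S$ occupies positions $1,\dots,n$, then layer $j$ vanishes outside $1-j(q-1)\le i\le n$. These positions hold the $n+j(q-1)$ outputs of the zero-padded convolution, so \eqref{eq:model} is the model of \citet[Eq.~(6) and Definition 4.2]{abad2025}.

Fix two classes $y,\hat y$, and let $\bm w=\bm w_y-\bm w_{\hat y}$. The margin is $g(S)=f(S)_y-f(S)_{\hat y}$.

\subsection{The \lipslev{} bound}

Theorem 4.3 of \citet{abad2025} claims that, for all sentences $P$ and $Q$:
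\begin{equation}
|g(P)-g(Q)|\le G\cdot\dlev(P,Q),\qquad\text{where}\quad
G=\lp{\bm w}{r}M(\bm E)\prod_{j=1}^l\sum_{t=0}^{q-1}\big\|\bm K^{(j)}_t\big\|_p .
\label{eq:claim}
\end{equation}
Here $M(\bm E)=\max_{c,c'\in\bar\Gamma}\lp{\bm e_c-\bm e_{c'}}{p}$. Since the blank is included, this maximum covers both the norms of the embeddings and their differences, as in the original definition.

\begin{example}[The bound is false for every $p$]
\label{ex:false}
Take $l=1$, $q=5$ and all dimensions equal to one. Let $e_{\mathtt a}=1$, $e_{\mathtt b}=-1$ and $w=1$, and use the filter $(1,0,0,0,1)$. Then $G=1\cdot2\cdot2=4$. Let
\[
P=\mathtt{ababababa},\qquad Q=\mathtt{ababbaba},
\]
so that $Q$ is $P$ without its fifth letter. The first two rows of Table~\ref{tab:example} give:
\[
g(P)-g(Q)=10-4=6>4=G\cdot\dlev(P,Q).
\]
\end{example}

\begin{table}[h]
\centering
\caption{\textbf{Forward passes for the counterexamples:} All outputs of the zero-padded convolution, and their sum after the ReLU.}
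\label{tab:example}
\smallskip
\begin{tabular}{lclc}
\toprule
Filter & Input & Outputs before the ReLU & Sum after\\
\midrule
$(1,0,0,0,1)$ & $P$ & $1,-1,1,-1,\quad 2,-2,2,-2,2,\quad -1,1,-1,1$ & $10$\\
 & $Q$ & $1,-1,1,-1,\quad 0,0,0,0,\quad -1,1,-1,1$ & $4$\\
\midrule
$(1,0,0,0,-1)$ & $P$ & $-1,1,-1,1,\quad 0,0,0,0,0,\quad -1,1,-1,1$ & $4$\\
 & $Q$ & $-1,1,-1,1,\quad 2,-2,2,-2,\quad -1,1,-1,1$ & $8$\\
\bottomrule
\end{tabular}
\end{table}

\begin{example}[A false certificate]
\label{ex:certificate}
Keep the embeddings and sentences above. Consider a two-class model with three copies of the first filter of Table~\ref{tab:example} and two copies of the second:
\[
\bm K_0=(1,1,1,1,1)^\top,\qquad \bm K_1=\bm K_2=\bm K_3=\bm 0,\qquad \bm K_4=\bm w=(1,1,1,-1,-1)^\top .
\]
Now $G=5^{1/r}\cdot2\cdot(2\cdot5^{1/p})=20$ and $g(P)=3\cdot10-2\cdot4=22$. Hence \eqref{eq:claim} certifies $P$ at distance $1$. However, $g(Q)=3\cdot4-2\cdot8=-4$, so one deletion changes the prediction.
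\end{example}

Appending zero taps extends both examples to every $q\ge5$. This includes the kernel sizes $5$ and $10$ used in the original experiments.

\begin{remark}[Where the published proof fails]
The last equality in the proof of their convolution lemma (Lemma S9) replaces a minimum over alignments of a sum over taps by the sum of the minima. The taps have to share one alignment, whereas their best alignments are in general different. For instance, the scalar sequences $(1,1)$ and $(1,0,1)$ have ERP distance zero, because inserting a zero is free. The filter $(1,-1)$ maps them to $(-1,0,1)$ and $(-1,1,-1,1)$, which have positive ERP distance. Thus this convolution has no finite Lipschitz constant in the ERP distance, and enlarging the constant cannot repair the lemma.
\end{remark}

\section{Method}

Section~\ref{sec:bound} states the corrected bound and the resulting certificate. Section~\ref{sec:tight} shows that the correction is necessary. The proofs are in Appendix~\ref{app:proofs}.

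\subsection{Lipschitz constant estimation by counting windows}
\label{sec:bound}

Let $R=l(q-1)$. The vector $\bm h^{(l)}_i$ depends only on the \emph{window} $S[i]=(S_i,\dots,S_{i+R})$, whose slots we number $0,\dots,R$. We distribute $G$ among these slots.

\begin{definition}[Slot weights and shift cost]
\label{def:weights}
The weights $\alpha_0,\dots,\alpha_R\ge0$ and the shift cost $H$ are defined by:
\[
\sum_{t=0}^R\alpha_tz^t=\lp{\bm w}{r}M(\bm E)\prod_{j=1}^l\sum_{t=0}^{q-1}\big\|\bm K^{(j)}_t\big\|_p\,z^t,
\qquad
H=\min_{m\in\{0,\dots,R\}}\sum_{t=0}^R|t-m|\,\alpha_t .
\]
Setting $z=1$ shows that $\sum_t\alpha_t=G$.
\end{definition}

\begin{theorem}[Corrected Lipschitz constant of the margins]
\label{thm:main}
For every model \eqref{eq:model}, every $p\in[1,\infty]$ and all sentences $P,Q$:
\begin{enumerate}
\item[(a)] We have
\[
|g(P)-g(Q)|\le(G+H)\cdot\dlev(P,Q),\qquad\text{and}\qquad H\le\tfrac12(q-1)\sqrt l\cdot G .
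\]
If $Q$ is obtained from $P$ by $k$ substitutions, then $|g(P)-g(Q)|\le kG$.
\item[(b)] If $l=1$ or $p\in\{1,\infty\}$, then $G+H$ can be replaced by $G+H/2$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendices~\ref{app:main} and~\ref{app:half}.
\end{proof}

In particular, the published constant is correct for substitutions and for $q=1$. The term $H$ is computed once, from the norms that already enter $G$. Certification therefore still takes one forward pass.

\begin{corollary}[Certified radius]
\label{cor:radius}
Let $L_{y,\hat y}$ be the constant $G+H$ for the classes $y,\hat y$, or $G+H/2$ when Theorem~\ref{thm:main}(b) applies. If $f(P)_y-f(P)_{\hat y}>kL_{y,\hat y}$ for all $\hat y\ne y$, then every $Q$ with $\dlev(P,Q)\le k$ is assigned class $y$.
\end{corollary}

\begin{remark}[Local constant]
\label{rem:local}
The local refinement of \citet[Remark 4.5]{abad2025} carries over. Let $M(\bm E,P)$ be the maximum of $\lp{\bm e_c-\bm e_{c'}}{p}$, where $c$ is a blank or a letter of $P$, and $c'\in\bar\Gamma$. For this $P$ and all $Q$, the Levenshtein bounds in Theorem~\ref{thm:main} hold with $M(\bm E,P)$ in place of $M(\bm E)$. See Appendix~\ref{app:local}.
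\end{remark}

\subsection{Tightness of the corrected constant}
\label{sec:tight}

The next result limits every bound that uses only the norms in \eqref{eq:claim}. Among such bounds, Theorem~\ref{thm:main} is optimal for $p=1$, and within a factor $3$ of optimal for every $p$.

\begin{theorem}[Matching models]
\label{thm:tight}
Fix $p,q,l$, and prescribe any nonnegative values for $\lp{\bm w}{r}$, $M(\bm E)$ and all $\|\bm K^{(j)}_t\|_p$. There are a model with these values and sentences with $\dlev(P,Q)=1$ such that:
\[
g(P)-g(Q)=\begin{cases}G+H/2&\text{if }p=1,\\ \max\{G,H/2\}&\text{if }p>1.\end{cases}
\]
\end{theorem}

\begin{corollary}[The missing factor]
\label{cor:factor}
Let $\Lambda_p(q,l)$ be the least factor by which $G$ must be multiplied for \eqref{eq:claim} to hold for all models with $l$ layers of kernel size $q$. Then:
\[
\max\Big\{1,\frac{(q-1)\sqrt l}{7}\Big\}\le\Lambda_p(q,l)\le1+\frac{(q-1)\sqrt l}{2},
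\qquad
\frac{q-1}{4}\le\Lambda_p(q,1)\le\Lambda_1(q,1)=\frac{q+3}{4}.
\]
\end{corollary}
\begin{proof}
See Appendix~\ref{app:tight} for both statements.
\end{proof}

\section{Consequences for the Reported Experiments}

We ran no experiments, and our examples do not show that the trained models of \citet{abad2025} misclassify any sentence they certified. Their brute-force results do not depend on \eqref{eq:claim}. Their \lipslev{} certificates do, and are therefore not justified at the reported radii.

Part of each certificate can be kept. Their main experiments use one layer, for which $G+H/2\le G(q+3)/4$. By Corollary~\ref{cor:radius} and Remark~\ref{rem:local}, a radius $k'$ computed from their global or local formula is a valid certificate at every distance $k<4k'/(q+3)$. For $q=10$, the radii $4$, $7$ and $10$ certify the distances $1$, $2$ and $3$. Computing $H$ from the trained weights may give more.

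\section{Conclusion}

A product of layer norms bounds the effect of a substitution on a convolutional classifier. It misses the cost of shifting one part of a window against the other, which is what an insertion or a deletion does. Pairing windows accounts for this cost in a few lines, and gives a sound bound of the optimal order.

\textbf{Future directions and challenges:} For $p>1$, our upper and lower bounds differ by a bounded factor, and we have not determined the exact constant. It also remains to measure the verified accuracy of models trained with the corrected constant. Since $H$ is small when the tap norms concentrate near one position, such training may recover part of the loss.

\appendix
\section{Proofs}
\label{app:proofs}

Appendix~\ref{app:main} contains the whole proof of the corrected bound for general models. The later subsections halve $H$, prove tightness and treat the local constant.

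\subsection{The corrected bound}
\label{app:main}

\begin{definition}[Admissible window functions]
A function $\phi:\bar\Gamma^{R+1}\to\mathbb R$ is \emph{admissible} if it vanishes on the all-blank window and, for all windows $u,v$:
\begin{equation}
|\phi(u)-\phi(v)|\le\rho(u,v):=\sum_{t:\,u_t\ne v_t}\alpha_t .
\label{eq:admissible}
\end{equation}
In particular, $|\phi|\le G$. We write $g_\phi(S)=\sum_{i\in\mathbb Z}\phi(S[i])$.
\end{definition}

\begin{lemma}[One window]
\label{lem:window}
Let $\phi(u)$ be the value of $\bm w^\top\bm h^{(l)}_0$ when positions $0,\dots,R$ hold $u$. Then $g=g_\phi$ and $\phi$ is admissible. The same holds if $\sigma$ is replaced by any $1$-Lipschitz scalar function that fixes $0$.
\end{lemma}
\begin{proof}
By \eqref{eq:model}, we have $g=g_\phi$, and $\phi$ vanishes on the all-blank window. Let $\bm\delta^{(j)}_i$ be the difference between the values of $\bm h^{(j)}_i$ on $u$ and on $v$. Since $\sigma$ is $1$-Lipschitz, $\|\bm\delta^{(j)}_i\|_p\le\sum_t\|\bm K^{(j)}_t\|_p\|\bm\delta^{(j-1)}_{i+t}\|_p$. H\"older's inequality and $l$ uses of this estimate give:
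\[
|\phi(u)-\phi(v)|\le\lp{\bm w}{r}\big\|\bm\delta^{(l)}_0\big\|_p
\le\lp{\bm w}{r}\sum_{t_1,\dots,t_l}\Big(\prod_{j=1}^l\big\|\bm K^{(j)}_{t_j}\big\|_p\Big)\big\|\bm\delta^{(0)}_{t_1+\dots+t_l}\big\|_p .
\]
The vector $\bm\delta^{(0)}_t=\bm e_{u_t}-\bm e_{v_t}$ is zero if $u_t=v_t$, and has norm at most $M(\bm E)$ otherwise. Grouping the terms by $t=t_1+\dots+t_l$ yields \eqref{eq:admissible}.
\end{proof}

\begin{lemma}[One edit]
\label{lem:edit}
Let $\phi$ be admissible. A substitution changes $g_\phi$ by at most $G$. An insertion or a deletion changes it by at most $G+H$.
\end{lemma}
\begin{proof}
A substituted letter lies in slot $t$ of exactly one window for each $t$, so the change is at most $\sum_t\alpha_t=G$.

An insertion is a deletion in reverse, so let $Q$ be $P$ with one letter deleted. Translating a sentence does not affect $g_\phi$. We may thus assume that $Q_i=P_i$ for $i<0$ and $Q_i=P_{i+1}$ for $i\ge0$. Let $m$ attain the minimum that defines $H$. Set aside $P[-m]$ and pair the other windows in order:
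\[
g_\phi(P)-g_\phi(Q)=\phi(P[-m])+\sum_{i<-m}\big(\phi(P[i])-\phi(Q[i])\big)+\sum_{i>-m}\big(\phi(P[i])-\phi(Q[i-1])\big).
\]
In the first sum, slot $t$ can disagree only if $-t\le i<-m$. In the second, it can disagree only if $-m<i\le-t$. Hence it disagrees in at most $|t-m|$ pairs, and \eqref{eq:admissible} gives:
\[
|g_\phi(P)-g_\phi(Q)|\le G+\sum_t|t-m|\,\alpha_t=G+H.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
By Lemma~\ref{lem:window}, we can apply Lemma~\ref{lem:edit} to $g$. Summing along a shortest sequence of edits, or along the $k$ substitutions, gives both bounds on $|g(P)-g(Q)|$.

It remains to bound $H$, and we may assume $G>0$. Take independent $T_1,\dots,T_l\in\{0,\dots,q-1\}$ with $\Pr(T_j=t)$ proportional to $\|\bm K^{(j)}_t\|_p$. Their sum $T$ satisfies $\Pr(T=t)=\alpha_t/G$. The function $m\mapsto\mathbb E|T-m|$ is minimised at an integer median, and each $T_j$ has variance at most $(q-1)^2/4$. Therefore:
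\begin{equation}
H/G=\min_{m\in\mathbb R}\mathbb E|T-m|\le\sqrt{\operatorname{Var}T}\le\tfrac12(q-1)\sqrt l .
\label{eq:spread}
\end{equation}
This completes the proof.
\end{proof}

\subsection{Halving the shift cost}
\label{app:half}

Let $\phi$ be as in Lemma~\ref{lem:window}. Let $\phi_0$ be the corresponding function for the linear network, in which $\sigma$ is replaced by the identity. By the same lemma, $\phi_0$ is admissible.

\begin{lemma}[Removing the linear part]
\label{lem:half}
If $l=1$ or $p\in\{1,\infty\}$, then $\psi=2\phi-\phi_0$ is admissible.
\end{lemma}
\begin{proof}
If $l=1$, then $\psi$ is the window function for the activation $2\sigma(x)-x=|x|$, and Lemma~\ref{lem:window} applies.

Let $p\in\{1,\infty\}$. Clearly $\psi$ vanishes on the all-blank window. Fix windows $u,v$. Let $\bm\delta^{(j)}_i$ and $\bm\lambda^{(j)}_i$ be the differences between the hidden vectors on $u$ and on $v$, in the ReLU network and in the linear network respectively. Define $\bm\beta^{(0)}_i=|\bm\delta^{(0)}_i|$ and $\bm\beta^{(j)}_i=\sum_t|\bm K^{(j)}_t|\,\bm\beta^{(j-1)}_{i+t}$. We claim that, at every layer and position:
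\[
|\bm\lambda|\le\bm\beta\qquad\text{and}\qquad|2\bm\delta-\bm\lambda|\le\bm\beta .
\]
Both hold at layer $0$, where $\bm\delta=\bm\lambda$. A convolution preserves them by the triangle inequality. The ReLU then multiplies each entry $\delta$ by some $\tau\in[0,1]$, and:
\[
|2\tau\delta-\lambda|=|\tau(2\delta-\lambda)-(1-\tau)\lambda|\le\beta .
\]
This proves the claim, so $|\psi(u)-\psi(v)|\le\lp{\bm w}{r}\|\bm\beta^{(l)}_0\|_p$. For $p\in\{1,\infty\}$, the matrices $|\bm K|$ and $\bm K$ have the same induced norm. Unrolling $\bm\beta^{(l)}_0$ as in Lemma~\ref{lem:window} therefore gives \eqref{eq:admissible}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
By linearity, $\phi_0(u)=\sum_t\bm v_t^\top\bm e_{u_t}$ for some vectors $\bm v_t$. Hence:
\begin{equation}
g_{\phi_0}(S)=\sum_i\phi_0(S_i,\dots,S_i).
\label{eq:linear}
\end{equation}
An insertion or a deletion adds or removes one term of this sum, so it changes $g_{\phi_0}$ by at most $G$. By Lemmas~\ref{lem:edit} and~\ref{lem:half}, it changes $g_\psi$ by at most $G+H$. Thus it changes $g=(g_{\phi_0}+g_\psi)/2$ by at most $G+H/2$. A substitution still costs at most $G$, and we conclude by summing over the edits.
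\end{proof}

\subsection{Tightness}
\label{app:tight}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
A scalar model with one letter and nonnegative weights has $g(S)=nG$ on the sentence of length $n$, so the value $G$ is attained. Let $\varepsilon=1$ if $p=1$, and $\varepsilon=0$ otherwise. It remains to attain $\varepsilon G+H/2$.

\textbf{The model.} Multiplying $\bm w$, the embeddings or one layer by a nonnegative number multiplies $g$, $G$ and $H$ by that number. It is therefore enough to realise the prescribed values up to such scalings. Let $\kappa^{(j)}_t$ be the prescribed tap norms. On the alphabet $\{\mathtt a,\mathtt b,\mathtt c\}$, take:
\[
\bm e_{\mathtt a}=(1,0,\varepsilon)^\top,\quad
\bm e_{\mathtt b}=(0,1,\varepsilon)^\top,\quad
\bm e_{\mathtt c}=(0,0,2\varepsilon)^\top,\quad
\bm w=(1,0,\varepsilon)^\top .
\]
Let $\bm J$ swap the first two coordinates, and let $\bm U$ map $(v_1,v_2,v_3)$ to $(v_1-v_2,0,v_3)$. Set $\bm K^{(j)}_t=\kappa^{(j)}_t\bm J^t$ for $j<l$, and $\bm K^{(l)}_t=\kappa^{(l)}_t\bm U\bm J^t$. We have $\lp{\bm w}{r}=1$, $M(\bm E)=2^{1/p}$ and $\lp{\bm U}{p}=2^{1/r}$, and $\bm J$ is an isometry. Hence $\sum_t\alpha_tz^t=2\prod_j\sum_t\kappa^{(j)}_tz^t$.

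All entries before the last convolution are nonnegative, so the ReLUs there act as the identity. The last convolution therefore outputs $\frac12\sum_t\alpha_t\bm U\bm J^t\bm e_{S_{i+t}}$ at position $i$. Writing $x(\mathtt a)=1$, $x(\mathtt b)=-1$ and $x(\mathtt c)=x(\sqcup)=0$, we obtain:
\begin{equation}
g(S)=\frac14\sum_i\big(|Y_i(S)|+Y_i(S)\big)+\frac{\varepsilon G}{2}\sum_i(\bm e_{S_i})_3,
\qquad Y_i(S)=\sum_{t=0}^R(-1)^t\alpha_t\,x(S_{i+t}).
\label{eq:extremal}
\end{equation}

\textbf{The sentences.} Let $P$ occupy the positions $|i|\le R+1$, with $P_0=\mathtt c$ and $x(P_i)=(-1)^i$ at the other positions. Let $Q$ be $P$ without the $\mathtt c$, indexed as in Lemma~\ref{lem:edit}. The deletion lowers the last term of $g$ in \eqref{eq:extremal} by $\varepsilon G$. It leaves $\sum_iY_i$ unchanged, because this sum is a fixed multiple of $\sum_ix(S_i)$.

For $\sum_i|Y_i|$, note that $P[i]=Q[i]$ for $i<-R$ and $P[i]=Q[i-1]$ for $i>0$. Put $A_j=\sum_{t<j}\alpha_t$. In $P[-j]$ all nonzero terms of $Y$ have the same sign, while in $Q[-j]$ the sign flips at slot $j$. Thus:
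\[
\begin{aligned}
\why{$0\le j\le R$}&|Y_{-j}(P)|=G-\alpha_j,\\
\why{$1\le j\le R$}&|Y_{-j}(Q)|=|A_j-(G-A_j)|=G-2\min\{A_j,G-A_j\}.
\end{aligned}
\]
The first line sums to $RG$. To sum the second, observe that for $m\in\{0,\dots,R\}$:
\[
\sum_t|t-m|\,\alpha_t=\sum_{j=1}^mA_j+\sum_{j=m+1}^R(G-A_j).
\]
Since $A_j$ is nondecreasing, some $m$ selects the smaller of $A_j$ and $G-A_j$ for every $j$. Hence $H=\sum_{j=1}^R\min\{A_j,G-A_j\}$, and the second line sums to $RG-2H$. Substituting into \eqref{eq:extremal} gives $g(P)-g(Q)=H/2+\varepsilon G$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:factor}]
The upper bounds follow from Theorem~\ref{thm:main}, and Theorem~\ref{thm:tight} gives $\Lambda_p\ge1$. This settles $q=1$. For $q\ge2$, prescribe $\lp{\bm w}{r}=M(\bm E)=1$, norm $1$ for the first and last tap of every layer, and norm $0$ for the other taps. The variable $T$ in \eqref{eq:spread} is then symmetric about $R/2$. Hence $H/G=\frac12(q-1)\,\mathbb E|X|$, where $X$ is a sum of $l$ independent uniform signs.

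For $l=1$ we have $\mathbb E|X|=1$, so Theorem~\ref{thm:tight} gives $\Lambda_p(q,1)\ge(q-1)/4$ and $\Lambda_1(q,1)\ge(q+3)/4$. In general, $\mathbb EX^2=l$ and $\mathbb EX^4\le3l^2$. H\"older's inequality gives $\mathbb E|X|\ge(\mathbb EX^2)^{3/2}(\mathbb EX^4)^{-1/2}\ge\sqrt{l/3}$. Therefore $\Lambda_p(q,l)\ge H/(2G)\ge(q-1)\sqrt{l/48}\ge(q-1)\sqrt l/7$.
\end{proof}

For the first row of Table~\ref{tab:summary}, add a letter with zero embedding to the nonnegative scalar model above. Substituting it for the other letter changes $g$ by exactly $G$.

\subsection{The local constant}
\label{app:local}

\begin{proof}[Proof of Remark~\ref{rem:local}]
Define $\alpha_t$, $\rho$, $G$ and $H$ using $M(\bm E,P)$. Let $\mathcal W$ be the finite set of windows of $P$, including the all-blank one. The proof of Lemma~\ref{lem:window} still gives \eqref{eq:admissible} whenever $u\in\mathcal W$. Following \citet{mcshane1934}, set:
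\[
\bar\phi(v)=\min_{u\in\mathcal W}\big(\phi(u)+\rho(u,v)\big).
\]
Then $\bar\phi\ge\phi$, with equality on $\mathcal W$. The triangle inequality for $\rho$ shows that $\bar\phi$ is admissible. By Lemma~\ref{lem:edit}:
\[
g_\phi(Q)-g_\phi(P)\le g_{\bar\phi}(Q)-g_{\bar\phi}(P)\le(G+H)\cdot\dlev(P,Q).
\]
The same argument for $-\phi$ bounds the opposite difference.

Under the hypothesis of Theorem~\ref{thm:main}(b), this reasoning also applies to $\psi$. For $\phi_0$, take an optimal alignment of $P$ and $Q$, writing gaps as blanks. It has $\dlev(P,Q)$ mismatched columns, and each pairs a blank or a letter of $P$ with another symbol. By \eqref{eq:linear}, each such column contributes at most $G$ to $|g_{\phi_0}(P)-g_{\phi_0}(Q)|$. Averaging the bounds for $g_{\phi_0}$ and $g_\psi$ gives the constant $G+H/2$.
\end{proof}

\end{document}
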